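\documentclass[twocolumn]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}[1]{\mathrm{E}[#1]}
\newcommand{\PP}[1]{\mathrm{P}\{#1\}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{Short Jobs to Short Fluid Queues: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the fluid model of Xie, Hyyti\"a and Righter, in which jobs
whose sizes have a density are dispatched to $n$ identical servers.
Their main result is that an optimal dispatcher sends shorter jobs to
shorter queues, so that the control problem becomes the choice of a path.
We give a direct proof: sort all the jobs at once, keeping each server's
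load, and the saving is a sum of expected absolute values. The same
calculation extends their convex-order comparison from two servers to $n$.
\end{abstract}

\section{Introduction}

A dispatcher in front of parallel FCFS (first-come first-served) servers
can reduce waiting by using both job sizes and backlogs. Xie, Hyyti\"a and
Righter \cite{XHR} introduced a fluid model of this problem. Their main
structural result \cite[Proposition~1 and Corollary~1]{XHR} says that an
optimal policy cuts the size axis at $n-1$ state-dependent thresholds and
assigns the pieces in order of backlog. Only the path of the backlog
vector then remains to be chosen.

Their proof is by contradiction and interchanges two small streams of
jobs. We instead write down the better policy and compute what it saves.
Throughout, the servers are identical, the load is below one, and job
sizes have a density and a finite mean. This note contains the following.
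\begin{enumerate}
\item We prove the structural result for every $n$ and for arbitrary
measurable, even randomized, routing. A one-line identity shows both that
threshold policies suffice and that every optimal policy is one, up to
null sets and ties between backlogs.
\item We show by the same calculation that, for every $n$, more variable
job sizes in the convex order cannot increase the optimal cost.
\item We add short $n$-server proofs of two other two-server results of
\cite{XHR}, on work-conserving size-unaware policies and on heavy traffic.
\end{enumerate}
The proof of the main result is complete in Section~\ref{sec:main}. No
proof in this note relies on a result from the literature.

\section{Related Work}

Routing by size intervals is known as SITA \cite{HCM}. Feng, Misra and
Rubenstein \cite{FMR} proved it optimal among static policies for
identical FCFS servers. Policies that also observe the backlogs include
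\textsc{Dice} \cite{HR} and CARD, which Xie, Grosof and Scully \cite{XGS}
proved optimal in heavy traffic.

The only earlier proof of the fluid result that we know is the interchange
argument of \cite{XHR}. We keep its underlying observation, that
rerouting jobs without changing the loads leaves the path alone. That
argument is itself brief, but it treats only a misordered pair of
intervals. Remark~\ref{rem:compare} compares the two proofs.

The sign argument that replaces the interchange is classical. It is the
one behind the Neyman--Pearson lemma \cite{NP} and the bathtub principle
\cite[Theorem~1.14]{LL}. In dispatching, a similar device with a single
size cutoff appears in the lower bound of \cite[Theorem~3.1]{XGS}, and our
heavy-traffic lower bound is a fluid version of that proof. Our
convex-order step is a form of the known link between the convex order
and Lorenz curves \cite[Section~3.A]{SS}. What we add is the application
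of these ideas to the fluid model.

\section{Fluid Dispatching Model}

There are $n\ge2$ servers, each working at rate $1/n$. The job size $X>0$
has a density and mean one, and jobs flow in at rate $\rho\in(0,1)$. The
state $\bu=(u_1,\dots,u_n)$ lists the backlogs.

A \emph{split} is a measurable, possibly randomized, rule that names the
server $I$ of a job of size $X$. The job then waits for a time $nu_I$.
The load on server $i$ and the cost rate are therefore
\[
\rho_i=\rho\,\E{X\ind{I=i}},\qquad c=n\rho\,\E{u_I}.
\]
The backlogs are absolutely continuous in time and satisfy, almost
everywhere,
\begin{equation}\label{eq:dyn}
\dot u_i=\begin{cases}\rho_i-1/n,&u_i>0,\\
(\rho_i-1/n)^+,&u_i=0.\end{cases}
\end{equation}

A \emph{policy} $\pi$ chooses the split measurably from the state and,
possibly, the time. As in \cite{XHR}, a policy is understood to generate
a well-defined path $\bu(t)$. Its cost from $\bu$ is
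$v_\pi(\bu)=\int_0^\infty c\,dt$, and $v(\bu)=\inf_\pi v_\pi(\bu)$. The
uniformly random split empties the system in finite time, so
$v(\bu)<\infty$.

In \cite{XHR} the system is stopped once the empty servers can carry the
whole load, and until then each empty server receives load $1/n$. These
conventions involve only paths and loads, and they also give finite
costs. Section~\ref{sec:main} holds with or without them.

\section{Analysis with $n$ Servers}\label{sec:main}

In each state, label the servers so that $u_1\le\dots\le u_n$, breaking
ties by a fixed order. The load $g(h)=\rho\,\E{X\ind{X<h}}$ of the jobs
below size $h$ rises continuously from $0$ to $\rho$ on $[0,\infty]$.
Given a split, let $h_k\in[0,\infty]$ be the least solution of
\begin{equation}\label{eq:h}
g(h_k)=\rho_1+\dots+\rho_k,\qquad 1\le k<n,
\end{equation}
and put $h_0=0$ and $h_n=\infty$. The \emph{sorted split} sends the sizes
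in $[h_{k-1},h_k)$ to server $k$. It has the same loads as the given
split, and we write $c^*$ for its cost rate. Sorting every split of $\pi$
gives a policy $\pi^*$, which is measurable because $h_k$ is a monotone
function of $\rho_1+\dots+\rho_k$.

\begin{prop}[Short jobs to short queues]\label{prop:main}
For every state and split, $c^*\le c$, with equality if and only if,
almost surely,
\begin{equation}\label{eq:sorted}
I\le k\iff X<h_k\qquad\text{whenever }u_k<u_{k+1}.
\end{equation}
Every policy $\pi$ has the same path as $\pi^*$ and costs at least as
much. An optimal policy satisfies \eqref{eq:sorted} at almost every time.
\end{prop}

\begin{proof}
Let $D_k=\ind{X<h_k}-\ind{I\le k}$. Since
\begin{equation}\label{eq:tel}
u_i=u_n-\sum_{k<n}(u_{k+1}-u_k)\ind{i\le k},
\end{equation}
the saving from sorting is
\[
c-c^*=n\rho\sum_{k<n}(u_{k+1}-u_k)\,\E{D_k}.
\]
Now $\E{XD_k}=0$ by \eqref{eq:h}, while $D_k\ge0$ if $X<h_k$ and
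$D_k\le0$ otherwise. Hence
\begin{equation}\label{eq:key}
\E{D_k}=\mathrm{E}\Bigl[\Bigl(1-\frac X{h_k}\Bigr)D_k\Bigr]
=\mathrm{E}\Bigl|\Bigl(1-\frac X{h_k}\Bigr)D_k\Bigr|,
\end{equation}
which is positive unless $D_k=0$ almost surely, because $\PP{X=h_k}=0$.
(Here $X/\infty=0$. If $h_k=0$, servers $1,\dots,k$ get no work, so
$D_k=0$ almost surely and \eqref{eq:key} is not needed.) This proves the
first claim.

By \eqref{eq:dyn}, equal loads give equal paths, so
$v_\pi=v_{\pi^*}+\int_0^\infty(c-c^*)\,dt$. If $\pi$ is optimal, its cost
is finite and the last integral must vanish.
\end{proof}

Condition \eqref{eq:sorted} says that the shortest jobs go to the smallest
backlog, the next interval of sizes to the next backlog, and so on, with
tied servers sharing one interval. No more can be required at a tie,
since sharing that interval differently, with the same loads, changes
neither path nor cost.

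\begin{remark}[Comparison with interchange]\label{rem:compare}
The set of sizes routed to a server may contain no interval. To cover
such splits, an interchange proof has to find two misordered sets of
positive probability, trim them to equal load, and make these choices
measurably over a set of times of positive length. It then has to
recover thresholds from the absence of misordered pairs. The proof above
has none of these steps. It also shows that threshold policies suffice
without assuming that an optimal policy exists.
\end{remark}

\subsection{Reduction to Paths}

Let $L(r)=\PP{X<h}$, where $h$ is the least solution of $g(h)=r$.

\begin{corollary}[Structure of optimal policies]
It suffices to use policies with $n-1$ size thresholds. Moreover, $v(\bu)$
is the infimum, over the paths from $\bu$ that policies can generate, of
\[
n\rho\int_0^\infty\Bigl(u_n-\sum_{k:\,u_k<u_{k+1}}
(u_{k+1}-u_k)L(R_k)\Bigr)dt,
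\]
where $R_k=\rho-\sum_{i>k}(\dot u_i+1/n)$ and the labels are those at
time $t$. The path determines the thresholds in \eqref{eq:sorted} through
$g(h_k)=R_k$.
\end{corollary}

\begin{proof}
Replace $\pi$ by $\pi^*$. If $u_k<u_{k+1}$, every server $i>k$ is
nonempty, so $R_k=\rho_1+\dots+\rho_k$ by \eqref{eq:dyn}. By
\eqref{eq:tel}, the displayed expression is $v_{\pi^*}(\bu)$.
\end{proof}

If $\pi$ depends only on the state, so do the thresholds of $\pi^*$.

\subsection{Scaling}

\begin{corollary}[Scale invariance]
For $\alpha>0$ we have $v(\alpha\bu)=\alpha^2v(\bu)$. If $\bu(t)$ is an
optimal path from $\bu$, then $\alpha\bu(t/\alpha)$ is an optimal path
from $\alpha\bu$.
\end{corollary}

\begin{proof}
Starting from $\alpha\bu$, use at time $t$ the split that a given policy
from $\bu$ uses at time $t/\alpha$. The path is $\alpha\bu(t/\alpha)$ and
the cost is multiplied by $\alpha^2$. Scaling by $1/\alpha$ undoes this.
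\end{proof}

\section{Variability and Heavy Traffic}

The next three statements are $n$-server versions of Propositions 4, 5
and 3 of \cite{XHR}, in that order. The first compares $X$ with another
job size $Y>0$ of mean one, which need not have a density.

\begin{prop}\label{prop:cx}
Suppose $X\ge_{cx}Y$, that is, $\E{\varphi(X)}\ge\E{\varphi(Y)}$ for all
convex $\varphi$. Then any path generated with sizes $Y$ can be generated
with sizes $X$ at no greater cost.
\end{prop}

\begin{proof}
Given a split $J$ for $Y$, take the sorted split for $X$ with the same
loads. Fix $k<n$, and put $h=h_k$ and
$w=\E{Y\ind{J\le k}}=\E{X\ind{X<h}}$. If $h>0$, then
\begin{align*}
\PP{J\le k}-w/h&\le\E{(1-Y/h)^+}\\
&\le\E{(1-X/h)^+}\\
&=\PP{X<h}-w/h.
\end{align*}
If $h=0$, both probabilities vanish. So $\PP{J\le k}\le\PP{X<h_k}$ for
all $k$, and \eqref{eq:tel} orders the cost rates.
\end{proof}

\begin{remark}
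The argument in \cite[Section~8.1]{XHR} passes through the inequality
$g_X\le g_Y$, which the convex order does not imply. For $X$ uniform on
$[0,2]$ and $Y$ uniform on $[1/2,3/2]$, we have $g_X(1/2)=\rho/16$ and
$g_Y(1/2)=0$. Proposition~\ref{prop:cx} shows that the conclusion stands.
\end{remark}

Write $x=u_1+\dots+u_n$ and let $|\bu|$ be the Euclidean norm. Call a
policy \emph{work conserving} if $\dot x=-(1-\rho)$ whenever $x>0$, and
\emph{size unaware} if $I$ is always independent of $X$. The remaining
two proofs are given in the appendix.

\begin{prop}\label{prop:unaware}
Every size-unaware policy that is work conserving from $\bu$ has cost
\[
\frac{x^2}{2(1-\rho)}-\frac n2|\bu|^2.
\]
\end{prop}

Now let $\rho>1-1/n$. Let $m\in(0,\infty)$ be the least solution of
$g(m)=1-1/n$, and put $q=\PP{X\ge m}$. Until the system empties, the MWL
(most work left) policy gives load $1/n$ to each empty server and all
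remaining load to one initially longest queue, using the sorted split.
Afterwards it splits the load equally.

\begin{prop}\label{prop:ht}
For $1-1/n<\rho<1$,
\[
\frac{n\rho q\,x^2}{2(1-\rho)}\le v(\bu)\le v_{\mathrm{MWL}}(\bu)
\le\frac{n\rho q\,x^2}{2(1-\rho)}+n^2x^2.
\]
For fixed $n$, $X$ and $\bu\ne0$, it follows that
$v_{\mathrm{MWL}}(\bu)/v(\bu)\to1$ as $\rho\to1$.
\end{prop}

For $n=2$, the leading term printed in \cite[Proposition~3]{XHR} has an
extra factor $2\rho$. Our coefficient $nq$ agrees in the limit with the
heavy-traffic constant of the stochastic system \cite[(2.1)]{XGS}.

\section{Future Work}

Sorting finds the best routing along a given path, but it does not find
the best path. In particular, we have not addressed the conjecture of
\cite{XHR} that, with two servers, the relative imbalance never decreases
along an optimal path.

\section{Appendix}

Multiplying \eqref{eq:dyn} by $u_i$ and summing gives, for any policy and
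almost every $t$,
\begin{equation}\label{eq:energy}
n\rho\,\E{Xu_I}=n\sum_i\rho_iu_i
=x(t)+\frac n2\frac{d}{dt}|\bu(t)|^2.
\end{equation}
Below, $x$ and $\bu$ without an argument are initial values, and
$T=x/(1-\rho)$.

\subsection{Proof of Proposition \ref{prop:unaware}}

By independence, the left side of \eqref{eq:energy} equals $c$. Also
$x(t)=(x-(1-\rho)t)^+$, so the system is empty from time $T$ on.
Integrate \eqref{eq:energy} over $[0,T]$. \qed

\subsection{Proof of Proposition \ref{prop:ht}}

The lower bound adapts \cite[Section~4]{XGS}. Under any policy,
$0\le u_I\le x(t)$, so
\[
u_I\ge (X/m)\,u_I-(X/m-1)^+x(t).
\]
The choice of $m$ gives
\[
\rho\,\E{(X/m-1)^+}=\frac{\rho-1+1/n}{m}-\rho q.
\]
Taking expectations and using \eqref{eq:energy}, we get
\[
c\ge n\Bigl(\rho q+\frac{1-\rho}m\Bigr)x(t)
+\frac n{2m}\frac d{dt}|\bu(t)|^2.
\]
By \eqref{eq:dyn}, $x(t)\ge x-(1-\rho)t$. Integrating over $[0,T]$ and
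dropping $|\bu(T)|^2\ge0$ yields
\[
v_\pi(\bu)\ge\frac{n\rho q\,x^2}{2(1-\rho)}
+\frac n{2m}\bigl(x^2-|\bu|^2\bigr),
\]
and the last term is nonnegative.

Under MWL the chosen queue receives positive load and the other nonempty
queues receive none. It therefore stays longest, and
$x(t)=(x-(1-\rho)t)^+$. The other queues are empty by time $nx$. Until
they are, $c\le nx$, which contributes at most $n^2x^2$. Afterwards
$c=n\rho q\,x(t)$, which contributes at most $n\rho q\,x^2/(2(1-\rho))$.

Finally, $m$ is nonincreasing in $\rho$, so the positive number $q$ is
nondecreasing in $\rho$. For $\bu\ne0$ the lower bound thus tends to
infinity as $\rho\to1$, while the gap $n^2x^2$ stays fixed. \qed

\begin{thebibliography}{9}\small
\bibitem{XHR} R.~Xie, E.~Hyyti\"a, and R.~Righter, ``Size-aware
dispatching to fluid queues,'' arXiv:2509.21693, 2025.
\bibitem{HCM} M.~Harchol-Balter, M.~Crovella, and C.~Murta, ``On choosing
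a task assignment policy for a distributed server system,'' \emph{J.
Parallel Distrib. Comput.}, vol.~59, no.~2, pp.~204--228, 1999.
\bibitem{FMR} H.~Feng, V.~Misra, and D.~Rubenstein, ``Optimal state-free,
size-aware dispatching for heterogeneous M/G/-type systems,''
\emph{Performance Evaluation}, vol.~62, pp.~475--492, 2005.
\bibitem{HR} E.~Hyyti\"a and R.~Righter, ``On sequential dispatching
policies,'' in \emph{Proc. ITNAC}, 2022, pp.~1--6.
\bibitem{XGS} R.~Xie, I.~Grosof, and Z.~Scully, ``Heavy-traffic optimal
size- and state-aware dispatching,'' \emph{Proc. ACM Meas. Anal. Comput.
Syst.}, vol.~8, no.~1, Article~9, 2024.
\bibitem{NP} J.~Neyman and E.~S.~Pearson, ``On the problem of the most
efficient tests of statistical hypotheses,'' \emph{Phil. Trans. R. Soc.
A}, vol.~231, pp.~289--337, 1933.
\bibitem{LL} E.~H.~Lieb and M.~Loss, \emph{Analysis}, 2nd~ed. American
Mathematical Society, 2001.
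\bibitem{SS} M.~Shaked and J.~G.~Shanthikumar, \emph{Stochastic Orders}.
Springer, 2007.
\end{thebibliography}
\end{document}
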